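# The approximation frontier of energy-aware scheduling with re-execution on fine-grained task graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a task graph that is already mapped on processors with continuous speeds. Its energy must be minimized under a deadline and a reliability threshold, and each task may be executed once or twice. The problem is NP-hard, and we ask how much extra energy, time or peak speed makes it tractable. We answer exactly, up to arbitrarily small errors and assuming P ≠ NP, for instances in which every task is short compared with the deadline and may be re-executed at one seventh of the reliable speed. The number of processors is part of the input. One explicit formula gives the whole frontier. Near-optimal energy requires a deadline longer by a factor ≈ 1.446, however fast the processors may run. If the deadline is kept, the best energy ratio is ≈ 1.462. Overclocking by a factor 1.274 lowers this ratio to ≈ 1.263, and further overclocking gains nothing. The algorithm solves a convex relaxation and replays the solution on a non-uniform clock. The matching lower bound is a reduction from Label Cover.

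## 1 Introduction

Slowing down a processor saves energy but makes transient faults more likely. Aupy, Benoit and Robert [4] model this conflict on a mapped task graph with a deadline. A task either runs once, at a speed no lower than a reliable speed $f_{\rm rel}$, or runs twice at a lower speed. They prove that minimizing the energy is NP-hard on a chain and polynomial on a fork, and they evaluate heuristics on general graphs.

The difficulty comes from a plateau. A task that already runs at $f_{\rm rel}$ gains nothing from extra time until it has $2\sqrt2$ times as much, because only then does re-execution pay. Stretching the deadline by $2\sqrt2\approx2.83$ lets every task cross the plateau, and a convex relaxation then recovers the optimal energy. Is so much time needed? And can faster processors replace some of it? Peak speed looks irrelevant here, since re-execution only concerns slow tasks. We show that it does matter.

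The closest works are the following. Without reliability constraints, the problem is a convex program [3, 10]. Aupy and Benoit [2] allow both re-execution and replication, and let the algorithm choose the mapping. They give an approximation scheme for chains, and an approximation with a relaxed deadline for independent tasks. We know of no published approximation threshold for arbitrary mapped graphs.

Our problem is also a time-cost tradeoff problem. For the discrete version with arbitrary costs, Skutella [11] loses a factor $1/(1-\mu)$ in cost and $1/\mu$ in time, for any $\mu\in(0,1)$. Svensson [12] rules out constant ratios at the original deadline, under the Unique Games Conjecture. These results do not locate the thresholds here, where the model fixes the shape of the cost function.

We borrow three ideas. Randomly stretching a relaxed schedule is an established technique [9]. Our reduction is layered in time, like that of [12]. Its starting point, Lemma 2, adapts the construction in OpenAI's proof of factor-two hardness for Vertex Cover [7].

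The main contribution is the exact trade-off between energy, makespan and peak speed for fine-grained instances (Theorem 1, Section 2). To prove it, we solve an extremal problem about the rate of a clock (Section 3) and turn its solution into an algorithm (Section 4). We then show that no polynomial-time algorithm beats a change of clock, unless P = NP (Section 5). Section 6 gives numerical values, and Section 7 concludes.

## 2 The tri-criteria problem

### 2.1 Makespan, reliability and energy

We use the problem Tri-Crit-Cont of [4]. Tasks $T_i$ of weights $w_i$ form a directed acyclic graph, whose edges include the order imposed on each processor. Speeds lie in $[f_{\min},f_{\max}]$, with $0<f_{\min}\le f_{\rm rel}\le f_{\max}$. By [4, Lemma 1], we may assume that each execution has a constant speed.

An execution of $T_i$ at speed $f$ takes time $w_i/f$, consumes energy $w_if^2$, and fails with probability $\lambda_0w_ie^{-df}/f$. A task is executed once or twice, and all executions count in both time and energy. A schedule is *reliable* if, for every task, the probability that all its executions fail is at most the failure probability of one execution at speed $f_{\rm rel}$. Let $E_{\rm opt}$ be the least energy of a reliable schedule of makespan at most $D$.

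We normalize $f_{\rm rel}=1$. Let $s_i\ge f_{\min}$ be the lowest speed at which two executions of $T_i$ are reliable. **We assume throughout that $s_i\le1/7$.** We treat $s_i$ as a given rational number, since rounding it up by a factor $1+\varepsilon$ costs at most $(1+\varepsilon)^2$ in energy.

### 2.2 Energy profile

Let $m=2\sqrt2$, and define
$$
g_s(t)=\begin{cases}t^{-2}&0<t\le1,\\ 1&1\le t\le m,\\ \max(8/t^2,\,2s^2)&t\ge m,\end{cases}
\qquad\qquad g=g_0 .
$$

**Lemma 1.** *Without a speed limit, the least energy needed to complete $T_i$ reliably within time $tw_i$ is $w_ig_{s_i}(t)$. It is attained with speeds at most $\max(1,1/t)$.*

*Proof.* A single execution needs speed at least $\max(1,1/t)$. For two executions, replace both speeds by their mean. This increases neither time, energy nor failure probability, because $1/f$, $f^2$ and $-df-\ln f$ are convex. The common speed must then be at least $\max(2/t,s_i)$. The second option is cheaper exactly when $t>m$. ∎

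Since $g_s$ is nonincreasing and $t^2g_s(t)$ is nondecreasing,
$$g_s(zt)\le\max(1,z^{-2})\,g_s(t)\qquad(z,t>0).\tag{1}$$

Let $b\approx4.5236$ be the largest root of $b^3-24b+16$. It equals $(1+c)/c$, where $c\approx0.2838$ is the constant of [4]. Put
$$\sigma=16/b^3,\qquad \ell(t)=1-\sigma(t-1)=\sigma(3b/2-t).$$
The line $\ell$ passes through $(1,1)$ and is tangent to $8/t^2$ at $b$. Hence the convex envelope $\check g_s$ of $g_s$ equals $\ell$ on $[1,b]$ and $g_s$ elsewhere.

We also put $\Psi(t)=t^2\ell(t)$. Then $\Psi'(t)=3\sigma t(b-t)$ and $\Psi(b)=8$.

### 2.3 Approximation problems

An *$(\alpha,\beta,\gamma)$-approximation* is a polynomial-time algorithm that, on a feasible instance, returns a reliable schedule with

- energy at most $\alpha E_{\rm opt}$,
- makespan at most $\beta D$, and
- speeds at most $\gamma f_{\max}$.

Here $E_{\rm opt}$ refers to the original $D$ and $f_{\max}$, and we allow $\gamma=\infty$. An instance is *$\delta$-fine* if $w_i\le\delta D$ for all $i$.

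Let $\alpha_0=1/\ell(m)\approx1.462$. For $1\le\alpha\le\alpha_0$ and $1\le\gamma\le\infty$, define $u\in[1,m]$ and $\bar v,v\in[m,b]$ by
$$\ell(u)=\frac1\alpha,\qquad \Psi(\bar v)=\Psi(m)+8\Big(1-\frac1\alpha\Big),\qquad v=\min(m\gamma,\bar v).$$
Finally, let
$$\boxed{\ \beta^*(\alpha,\gamma)=\frac mv+\frac{m}{3b-2u}\Big(3\ln\frac vu-2+\frac{2u}v\Big).\ }\tag{2}$$

**Theorem 1.** *Let $1\le\alpha\le\alpha_0$ and $1\le\gamma\le\infty$.*

*(i) For every $\varepsilon>0$ there are $\delta>0$ and an $(\alpha+\varepsilon,\ \beta^*(\alpha,\gamma)+\varepsilon,\ \gamma)$-approximation for $\delta$-fine instances.*

*(ii) If $1\le\beta<\beta^*(\alpha,\gamma)$ and $\delta>0$, there is no $(\alpha,\beta,\gamma)$-approximation for $\delta$-fine instances, unless P = NP. This holds even when each task has its own processor, and for any fixed rational $f_{\max}\ge1$.*

The hard instances have an unbounded number of processors and a small constant $f_{\min}$.

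## 3 Clocks

Suppose that we replay a relaxed schedule on a new clock, so that a short interval at a random position is stretched by a factor $Z$. The makespan is multiplied by $\mathbb EZ$, and speeds by at most $1/\min Z$.

Call a random variable $Z\ge1/\gamma$ *$(\alpha,\gamma)$-admissible* if
$$\text{(A)}\quad\mathbb E\max(1,Z^{-2})\le\alpha,\qquad\qquad\text{(B)}\quad\mathbb E\,g(Zt)\le\alpha\,\ell(t)\ \text{ for all }t\in[1,b].$$
Condition (A) concerns the tasks that the relaxation prices correctly. Condition (B) concerns the others.

**Proposition 1.** *For $1\le\alpha\le\alpha_0$, the least mean of an $(\alpha,\gamma)$-admissible variable is $\beta^*(\alpha,\gamma)$. It is attained by a variable $Z^*$ with values in $[m/v,m/u]$. The function $\beta^*$ is continuous and strictly decreasing in $\alpha$.*

The idea is to encode $Z$ by a function $h$ whose increase always lowers $\mathbb EZ$. The constraints then leave a pointwise largest choice of $h$.

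*Proof.* Put $Y=m/Z$ and $h(t)=\mathbb E\min(t,Y)^2$. Direct computation gives
$$t^2g(Zt)=\min(t,Y)^2+(Y^2/8-t^2)_+,\tag{3}$$
$$\mathbb E\max(1,Z^{-2})=1+\frac{h(\infty)-h(m)}8,\tag{4}$$
$$\mathbb EZ=\frac{3m}2\int_0^\infty\frac{t^2-h(t)}{t^4}\,dt.\tag{5}$$

*Lower bound.* Let $Z$ be admissible. Clearly $h(t)\le t^2$, and (B) with (3) gives $h\le\alpha\Psi$ on $[1,b]$. By (A) and (4),
$$h(\infty)\le\alpha\Psi(m)+8(\alpha-1)=\alpha\Psi(\bar v).$$
If $m\gamma\le\bar v$, then $Y\le m\gamma$ also gives $h(\infty)=h(m\gamma)\le\alpha\Psi(m\gamma)$. Therefore $h\le h^*$, where
$$h^*(t)=\begin{cases}t^2&t\le u,\\ \alpha\Psi(t)&u\le t\le v,\\ \alpha\Psi(v)&t\ge v.\end{cases}$$
By (5), it suffices to realize $h^*$ by an admissible variable and compute its mean.

*Construction.* Let $Y^*$ take values in $[u,v]$, with
$$\Pr[Y^*>y]=\frac{3(b-y)}{3b-2u}\qquad(u\le y<v),$$
and let $Z^*=m/Y^*\ge1/\gamma$. Since $\alpha\sigma=2/(3b-2u)$, we have $\int_0^t2y\Pr[Y^*>y]\,dy=h^*(t)$. So $Z^*$ realizes $h^*$. Its mean is
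$$\mathbb EZ^*=\frac mv+m\int_u^v\frac{3y-2u}{3b-2u}\,\frac{dy}{y^2}=\beta^*(\alpha,\gamma).$$

*Admissibility.* Condition (A) follows from (4), because $u\le m\le v\le\bar v$.

For (B), we first show that $\bar v\le mu$. This is clear if $mu\ge b$. Otherwise, we use the concavity of $\Psi$ on $[m,b]$, the identity $8-\Psi(m)=8\sigma(m-1)$, and the inequality $m(m-1)>b-m$. They give
$$\Psi(mu)-\Psi(m)\ge8\sigma(m-1)\frac{m(u-1)}{b-m}\ge8\sigma(u-1)=\Psi(\bar v)-\Psi(m).$$

Hence, for $t\in[u,b]$, the last term of (3) vanishes and $t^2\,\mathbb Eg(Z^*t)=h^*(t)\le\alpha\Psi(t)$.

For $t\in[1,u]$ we have $Z^*t\le m$, so $\mathbb Eg(Z^*t)=\mathbb E\max(1,(Z^*t)^{-2})$ is convex in $t$. It is at most $\alpha\ell(t)$ at $t=1$, by (A), and at $t=u$, by the previous case. This proves (B).

Finally, continuity is clear from (2). As $\alpha$ grows, $h^*$ increases pointwise, and strictly for large $t$. By (5), $\beta^*$ decreases strictly. ∎

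## 4 Algorithm for Tri-Crit-Cont

We now prove the positive half of Theorem 1. The algorithm cuts the time axis into blocks and stretches them according to the quantiles of $Z^*$. Shifting the stretch factors cyclically leaves the makespan bound unchanged and exposes each task to all of them.

*Proof of Theorem 1(i).* Consider the convex program
$$\min\sum_iw_i\check g_{s_i}(t_i)\quad\text{subject to}\quad x_i\ge0,\quad t_i\ge\frac1{f_{\max}},\quad x_i+t_iw_i\le D,\quad x_i+t_iw_i\le x_{i'}\ \ (T_i\to T_{i'}).$$
By Lemma 1, its value is at most $E_{\rm opt}$. Fix an integer $N\ge6$. We compute a feasible solution of value at most $(1+1/N)E_{\rm opt}$ by linear programming. To do so, we approximate each $\check g_{s_i}$ piecewise linearly, with geometrically spaced breakpoints in $[1/f_{\max},2/s_i]$; beyond $2/s_i$ it is constant.

Choose rationals $z_1\le\dots\le z_N$ such that $z_k$ exceeds the $k/N$-quantile of $Z^*$ by an amount in $[0,1/N]$. They satisfy $\max(1/\gamma,m/b)\le z_k\le3$. Their uniform distribution stochastically dominates $Z^*$, and their mean is at most $\beta^*+4/N$.

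Cut $[0,D]$ into $N$ equal blocks. For each shift $j$, let $\varphi_j$ be the continuous function with $\varphi_j(0)=0$ and slope $z_{k+j}$ on block $k$, with indices modulo $N$. Give $T_i$ the window
$$[\varphi_j(x_i),\ \varphi_j(x_i+t_iw_i)]$$
and execute it as in Lemma 1. Return the cheapest of these $N$ schedules.

Each schedule respects the precedences, has makespan at most $(\beta^*+4/N)D$, and uses speeds at most $\gamma f_{\max}$. The window of $T_i$ has length $\bar zt_iw_i$, where $\bar z$ is the average slope of $\varphi_j$ on its original window. We bound the energy of $T_i$ on average over $j$, with $\delta=1/(bN)$.

- Suppose that $t_i\notin(1,b)$, so that $g_{s_i}(t_i)=\check g_{s_i}(t_i)$. By (1), the convexity of $\max(1,z^{-2})$ and (A), the average energy is at most $\alpha w_i\check g_{s_i}(t_i)$.

- Suppose that $t_i\in(1,b)$. The original window has length at most $D/N$, so it lies within two consecutive blocks. Also $\bar zt_i\le3b<14\le2/s_i$, so $g_{s_i}$ can be replaced by $g$. The $z_k$ are sorted, with a single wrap-around. Hence the average energy per unit of weight is at most
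$$\frac1N\sum_kg\big(\min(z_k,z_{k+1})\,t_i\big)\le\mathbb Eg(Z^*t_i)+\frac{g(z_1t_i)}N\le\Big(\alpha+\frac9N\Big)\ell(t_i).$$
The last step uses (B), $g(z_1t_i)\le(b/m)^2<3$ and $\ell(t_i)>1/3$.

The returned energy is at most $(\alpha+9/N)(1+1/N)E_{\rm opt}$. Take $N$ of order $1/\varepsilon$. ∎

If an instance is not $\delta$-fine, we can use the constant slope $3$ instead, because $g_{s_i}(3t)\le\check g_{s_i}(t)$ and $3D<3\max_iw_i/\delta$. Thus the guarantee extends to instances of any granularity, with an additive term $O(\max_iw_i/\varepsilon)$ in the makespan.

## 5 Hardness of Tri-Crit-Cont

We build task graphs whose dates can be shifted by hidden offsets. If a Label Cover instance is satisfiable, the offsets move almost every task off the plateau. Otherwise, every schedule behaves like a nominal schedule replayed on some clocks, and Proposition 1 applies.

### 5.1 Hidden offsets

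We use two published results.

- **Label Cover** [1, 8]. An instance is a bipartite multigraph with a relation on $[R]\times[R]$ for each edge. For each $\eta>0$ there is an $R$ for which the following cases are NP-hard to distinguish: some labeling of the vertices satisfies all edges, or no labeling satisfies more than a fraction $\eta$ of them.
- **Hypercontractivity** [6]. On Gaussian space, the Ornstein–Uhlenbeck semigroup satisfies $\|P_tf\|_2\le\|f\|_{1+e^{-2t}}$.

Given $\rho:\mathcal X\times\mathcal X\to\mathbb N\cup\{\infty\}$, call $F:\mathcal X\to\mathbb R$ *Lipschitz* if $F(x)-F(x')\le\rho(x,x')$ for all $x,x'$. Random elements of finite sets are uniform and independent.

**Lemma 2.** *For all $K\ge2$ and $\varepsilon>0$ there are positive integers $U,B$ such that the following problem is NP-hard. The input is a finite set $\mathcal X=\mathcal Q\times\Omega^K$ with a function $\rho$ such that $\rho(x,x)=0$. One must distinguish two cases.*

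**Yes.** *There is $\zeta:\mathcal Q\times\Omega\to[0,B]$ such that $\Pr\big[|\zeta(Q,\omega)-\zeta(Q,\omega')|\le KU\big]\le\varepsilon$ and the function*
$$X(Q,\omega_0,\dots,\omega_{K-1})=\max_i\big(\zeta(Q,\omega_i)+iU\big)$$
*is Lipschitz.*

**No.** *Every Lipschitz $F$ satisfies $\mathbb E\,|F(Q,\boldsymbol\omega)-F(Q,\boldsymbol\omega')|\le\varepsilon U$, where $\boldsymbol\omega,\boldsymbol\omega'\in\Omega^K$.*

From [7] we take the sampling of one edge for each pair of positions, the sums of random tables, the resampling of one position, and the decoding from gradients. Our functions are monotone, which permits a short analysis through Bessel's inequality. Inequality (7) below is a form of Talagrand's inequality [13], with the semigroup proof of [5].

*Proof.* Let $N$ be a large integer. Take a Label Cover instance with $\eta=1/N$, and put $B=N$ and $U=\lfloor\varepsilon\sqrt N/(2K)\rfloor$.

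**Construction.** An element $Q\in\mathcal Q$ chooses an edge $e_{jk}$ for each pair of positions $1\le j<k\le N$. Position $j$ *sees* the left endpoint of $e_{jk}$, and position $k$ sees the right endpoint. Write $Q\sim_kQ'$ if $Q$ and $Q'$ have the same edges on pairs not containing $k$, and every position other than $k$ sees the same endpoints in both.

Let $\Sigma=[R]^{N-1}$, whose elements label the endpoints seen by one position. Let $\Lambda_Q$ be the set of $a=(a_1,\dots,a_N)\in\Sigma^N$ that satisfy all the edges $e_{jk}$.

Let $\Omega$ be the set of tables $\omega:[N]\times\Sigma\to\{0,\frac1N,\dots,\frac{N-1}N\}$. Write $\omega[a]=\sum_j\omega(j,a_j)$, and define the linear map
$$A_Q\boldsymbol\omega=\big(\omega_i[a]\big)_{0\le i<K,\ a\in\Lambda_Q}.$$
Set
$$\rho\big((Q,\boldsymbol\omega),(Q,\boldsymbol\omega')\big)=\big\lceil\,\|(A_Q\boldsymbol\omega-A_Q\boldsymbol\omega')_+\|_\infty\big\rceil,$$
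where an empty vector has norm $0$. Set $\rho((Q,\boldsymbol\omega),(Q',\boldsymbol\omega))=1$ if $Q\ne Q'$ and $Q\sim_kQ'$ for some $k$. All other values are $\infty$. The construction takes polynomial time, since $N$, $K$ and $R$ are constants.

**Yes case.** A satisfying labeling induces $a(Q)\in\Lambda_Q$, and $a_j(Q)$ depends only on what position $j$ sees. Put $\zeta(Q,\omega)=\omega[a(Q)]$. Then $X$ satisfies the constraints within one $Q$, because $a(Q)\in\Lambda_Q$. It satisfies those for $Q\sim_kQ'$, because only one term of each sum changes.

For each $Q$, the difference $\zeta(Q,\omega)-\zeta(Q,\omega')$ is a sum of $N$ independent bounded symmetric variables, whose variance tends to $1/6$. By the central limit theorem, its absolute value is at most $KU$ with probability at most $\varepsilon\sqrt{3/\pi}+o(1)$. This is less than $\varepsilon$ for large $N$.

**No case.** Let $F$ be Lipschitz. The function
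$$y\mapsto\min_{\boldsymbol\omega}\big(F(Q,\boldsymbol\omega)+\|(y-A_Q\boldsymbol\omega)_+\|_\infty\big)$$
is nondecreasing and $1$-Lipschitz for the maximum norm. At $A_Q\boldsymbol\omega$ it is within $1$ of $F(Q,\boldsymbol\omega)$. Convolve it with a smooth density supported in the unit ball of that norm, and call the result $\Gamma_Q$. The partial derivatives of $\Gamma_Q$ are nonnegative and sum to at most $1$.

Let $\xi=(\xi_{ijl})$ be a standard Gaussian vector, indexed by $0\le i<K$, $j\in[N]$ and $l\in\Sigma$. Let $\Phi$ be the normal distribution function, applied entrywise. Rounding $\Phi(\xi)$ down to multiples of $1/N$ gives a uniform $\boldsymbol\omega(\xi)\in\Omega^K$. The function $G_Q(\xi)=\Gamma_Q(A_Q\Phi(\xi))$ satisfies
$$|G_Q(\xi)-F(Q,\boldsymbol\omega(\xi))|\le3.\tag{6}$$

Define
$$p_Q(i,j,l)=\mathbb E\,\partial_{ijl}G_Q=\mathbb E[\xi_{ijl}G_Q],\qquad \mu_Q(i,a)=\mathbb E\,(\partial_{ia}\Gamma_Q)(A_Q\Phi(\xi)).$$
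The measure $\mu_Q$ has mass at most $1$. Since $0\le\Phi'\le1$, the chain rule gives $0\le\partial_{ijl}G_Q\le1$ and
$$p_Q(i,j,l)\le\sum_{a:\,a_j=l}\mu_Q(i,a).$$
In particular, $\sum_{i,l}p_Q(i,j,l)\le1$ for each $j$.

*Variance comes from large coefficients.* Let $\theta(p)=\int_0^1p^{(1-y)/(1+y)}dy$. On $[0,1]$ this function is increasing, is at most $1$, and tends to $0$ at $0$. Hypercontractivity, the bound $\|\partial_{ijl}G_Q\|_q^q\le p_Q(i,j,l)$ for $q\ge1$, and the substitution $y=e^{-2t}$ give
$$\operatorname{Var}G_Q=2\int_0^\infty e^{-2t}\sum_{i,j,l}\|P_t\partial_{ijl}G_Q\|_2^2\,dt\le\sum_{i,j,l}p_Q(i,j,l)\,\theta\big(p_Q(i,j,l)\big).\tag{7}$$

Fix $\kappa\in(0,1)$, and call $(i,j,l)$ *heavy* if $p_Q(i,j,l)\ge\kappa$. Let $\chi_Q(i,a)$ be the number of $j$ for which $(i,j,a_j)$ is heavy. Splitting (7) into light and heavy terms gives
$$\operatorname{Var}G_Q\le N\theta(\kappa)+\int\chi_Q\,d\mu_Q\le N\theta(\kappa)+\max\chi_Q.\tag{8}$$

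*Large coefficients give labels.* If $Q\sim_kQ'$, then $|G_Q-G_{Q'}|\le7$ by (6). The $\xi_{ijl}$ are orthonormal, so Bessel's inequality gives $\|p_Q-p_{Q'}\|_2\le7$. Let $p_Q^k$ be the average of $p_{Q'}$ over all $Q'\sim_kQ$. Then $\|p_Q-p_Q^k\|_2\le7$.

For $j\ne k$, define the list
$$L_{jk}(Q)=\{l:\ p^k_Q(i,j,l)\ge\kappa/2\text{ for some }i\}.$$
It has at most $2/\kappa$ elements. Call $(j,k)$ *bad* if some heavy $(i,j,l)$ has $l\notin L_{jk}(Q)$. Each bad pair contributes at least $\kappa^2/4$ to $\|p_Q-p_Q^k\|_2^2$. So there are at most $196N/\kappa^2$ bad pairs in total.

Call $(j,k)$ *matched* if some $l\in L_{jk}(Q)$ and $l'\in L_{kj}(Q)$ together satisfy the edge between positions $j$ and $k$. Fix all the other edges of $Q$. Then $L_{jk}$ depends only on the endpoint that $j$ sees, and $L_{kj}$ only on the endpoint that $k$ sees. Choosing a random element of each vertex's list therefore defines a labeling of the Label Cover instance. It satisfies a matched edge with probability at least $\kappa^2/4$. Hence $(j,k)$ is matched with probability at most $4\eta/\kappa^2$.

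If $\chi_Q(i,a)$ counts two positions $j\ne k$, then $(j,k)$ is matched, or one of $(j,k)$ and $(k,j)$ is bad. Consequently
$$\mathbb E\max\chi_Q^2\le N+\frac{392N}{\kappa^2}+\frac{4\eta N^2}{\kappa^2}\le\frac{400N}{\kappa^2}.$$
Together with (6) and (8), this gives
$$\mathbb E|F(Q,\boldsymbol\omega)-F(Q,\boldsymbol\omega')|\le6+\big(2N\theta(\kappa)+40\sqrt N/\kappa\big)^{1/2}.$$
This bound does not involve $R$. It is at most $\varepsilon U$ if we first choose $\kappa$ small and then $N$ large. ∎

### 5.2 The reduction

**Proposition 2.** *Let $\alpha,\gamma\ge1$ and $1\le\beta<\beta'$. Suppose that no $(\alpha,\gamma)$-admissible variable has mean at most $\beta'$. Then, for every $\delta>0$, an $(\alpha,\beta,\gamma)$-approximation for $\delta$-fine instances implies P = NP.*

We first select finitely many nominal durations that defeat every clock rate. We then create tasks with these durations at many scales. A clock may oscillate at a few of the scales, but it is nearly linear at most of them.

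*Proof.* **Step 1: test durations.** Let $\mathcal N$ be the set of laws on $[1/\gamma,\infty)$ with mean at most $\beta'$. It is convex and weakly compact, and each of its elements violates (A) or (B). By monotone convergence and continuity, each element satisfies, for some $C$,
$$\mathbb E\min\big(C,\max(1,Z^{-2})\big)>\alpha\qquad\text{or}\qquad\mathbb E\min\big(C,g(Zt)\big)>\alpha\ell(t)\ \text{ for some rational }t\in(1,b).$$
These conditions are weakly open. By compactness, one $C\ge1$ and finitely many values $t_1,\dots,t_n$ serve for all of $\mathcal N$.

Choose a rational $s\in(0,1/7]$ with $2s^2C\le1$. Put $t_0=2/s$ and $\hat g=\min(C,g_s)$. The function $\hat g$ is bounded and Lipschitz on $[0,\infty)$. Considering separately $zt_0\ge m$ and $zt_0<m$ shows that
$$\hat g(zt_0)\ge2s^2\min\big(C,\max(1,z^{-2})\big),$$
while $\check g_s(t_0)=2s^2$.

Hence the compact convex set of vectors $\big(\mathbb E\hat g(Zt_r)-\alpha\check g_s(t_r)\big)_{0\le r\le n}$ avoids the nonpositive orthant. By separation and a small perturbation, there are positive rationals $q_r$ summing to $1$, and $\eta>0$, such that every law in $\mathcal N$ satisfies
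$$\sum_rq_r\,\mathbb E\hat g(Zt_r)\ge\alpha V+\eta,\qquad\text{where }V=\sum_rq_r\check g_s(t_r).\tag{9}$$

Let $\varepsilon>0$ be small. Below, the constants in $O(\cdot)$ depend only on the data fixed so far.

**Step 2: the task graph.** Choose a rational $b'\in(m,b)$ larger than $t_1,\dots,t_n$. Take it so close to $b$ that the chord from $(1,1)$ to $(b',8/b'^2)$ exceeds $\ell$ by at most $\varepsilon$.

Let $\Delta$ be a common denominator of $b',t_0,\dots,t_n$, and let $M=\Delta t_0$. Let $J$ be a large integer depending only on $M$ and $\varepsilon$, to be fixed in Step 5. Put
$$W_j=\Delta M^j\quad(0\le j<J),\qquad K=(b'-1)W_{J-1}.$$
Take an instance of Lemma 2 with parameters $K$ and $\varepsilon/K^2$.

For $r\ge1$, cut $\{0,\dots,K-1\}$ into consecutive blocks of length $(b'-1)W_j$. Let $P_{rj}$ rotate each block backward by $(t_r-1)W_j$ places. Thus
$$P_{rj}(i)-i\in\{-(t_r-1)W_j,\ (b'-t_r)W_j\},\tag{10}$$
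and the second value occurs for a fraction $(t_r-1)/(b'-1)$ of the indices. Let $P_{0j}$ be the identity. These permutations act on $\mathcal X$ by moving the table in place $i$ to place $P_{rj}(i)$. They preserve $Q$ and the uniform distribution.

Let $L=M^JU$, let $H$ be a large integer, and let $D=H+B+KU$. An *event* is a pair $(\tau,x)\in\{0,\dots,H\}\times\mathcal X$. Let $\preceq$ be the transitive closure of
$$(\tau,x)\preceq(\tau',x')\quad\text{whenever}\quad\tau'-\tau\ge\rho(x,x').$$

Every task has its own processor, a start event and an end event. There are two kinds of tasks.

- A *tick* of weight $f_{\max}$ goes from $(\tau,x)$ to $(\tau+1,x)$, for all $x$ and $\tau<H$.
- *Probes* of weight $W_jU$ go from $(\tau,x)$ to $(\tau+t_rW_jU,\ P_{rj}x)$, for all $r,j,x$ and $\tau\le H-L$. The number of copies is proportional to $q_r/W_j$.

Let $W$ be the total weight of the probes. We take enough copies that running all ticks at speed $f_{\max}$ costs at most $\varepsilon W$. Sampling a probe in proportion to its weight amounts to drawing $r$ according to $q$, and $j,\tau,x$ uniformly.

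Task $T$ precedes task $T'$ if the end event of $T$ is $\preceq$ the start event of $T'$. The graph is acyclic, because tasks increase $\tau$ and $\preceq$ never decreases it.

Choose $H$ so that $L\le\varepsilon H$, $\beta D\le\beta'H$, and the instance is $\delta$-fine. Take $f_{\min}=s$, $d=0$, and $\lambda_0$ so small that every $s_i$ equals $s$. All these parameters are constants, so the construction is polynomial. The instance is always feasible: give event $(\tau,x)$ the date $\tau$.

**Step 3: the Yes case.** Give event $(\tau,x)$ the date $\tau+X(x)\in[0,D]$. These dates respect $\preceq$, because $X$ is Lipschitz. Each tick gets one time unit. A probe with $r=0$ costs $2s^2=\check g_s(t_0)$ per unit of weight.

A probe with $r\ge1$ gets a window of length $t_rW_jU+X(P_{rj}x)-X(x)$. By (10), this length lies in $[W_jU,\ b'W_jU]$. So the probe is feasible and costs at most $1$ per unit of weight.

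With probability at least $1-\varepsilon$, the $K$ values $\zeta(Q,\omega_i)$ are pairwise more than $KU$ apart. In that case, the same table attains the maximum in $X(x)$ and in $X(P_{rj}x)$. By symmetry, its index is uniform. The window then has length $b'W_jU$ with probability $(t_r-1)/(b'-1)$, and length $W_jU$ otherwise.

The average cost per unit of weight is therefore at most $\ell(t_r)+2\varepsilon$. Adding the ticks,
$$E_{\rm opt}\le(V+3\varepsilon)W.\tag{11}$$

**Step 4: in the No case, schedules are clocks.** Consider a reliable schedule with makespan at most $\beta D$ and speeds at most $\gamma f_{\max}$. Let $E$ be its energy.

For an event $e$, let $\pi(e)$ be the latest completion time of a task whose end event is $\preceq e$, or $0$ if there is none. Then $\pi$ respects $\preceq$, and every task runs between the values of $\pi$ at its two events. The ticks give $\pi(\tau+1,x)-\pi(\tau,x)\ge1/\gamma$.

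For $y\in[0,\beta D]$, let $F_y(x)$ be the number of $\tau$ with $\pi(\tau,x)>y$. The function $F_y$ is Lipschitz, because $\pi(\tau+\rho(x,x'),x')\ge\pi(\tau,x)$ whenever $\tau+\rho(x,x')\le H$. Since $\pi$ is nondecreasing in $\tau$,
$$\sum_\tau|\pi(\tau,x)-\pi(\tau,x')|=\int_0^{\beta D}|F_y(x)-F_y(x')|\,dy.$$

Define the clock $\varphi_Q(\tau)=\mathbb E_{\boldsymbol\omega}\,\pi(\tau,(Q,\boldsymbol\omega))$. Lemma 2 and Jensen's inequality give
$$\mathbb E_x\sum_\tau|\pi(\tau,x)-\varphi_Q(\tau)|\le\varepsilon U\beta D\le\varepsilon U\beta'H.$$
So replacing $\pi$ by $\varphi_Q$ changes the window of a random probe by $O(\varepsilon U)$ on average. Probes have weight at least $U$, and $\hat g$ is Lipschitz. By Lemma 1,
$$\frac EW\ge\mathbb E_{Q,r,j,\tau}\ \hat g\!\left(\frac{\varphi_Q(\tau+t_rW_jU)-\varphi_Q(\tau)}{W_jU}\right)-O(\varepsilon).\tag{12}$$

**Step 5: clocks are nearly linear at most scales.** Fix $Q$. Extend the increments of $\varphi_Q$ periodically with period $H$, and let $\tau$ be uniform in $\{0,\dots,H-1\}$. This changes the average in (12) by $O(\varepsilon)$, because $L\le\varepsilon H$ and $\hat g$ is bounded.

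For $0\le j\le J$, put $n_j=M^jU$ and
$$Z_j(\tau)=\frac{\varphi_Q(\tau+n_j)-\varphi_Q(\tau)}{n_j}.$$
We have $Z_j\ge1/\gamma$ and $\mathbb EZ_j\le\beta D/H\le\beta'$. So the law of $Z_j$ belongs to $\mathcal N$.

Consider the $M$ numbers $Z_j(\tau+in_j)$, for $0\le i<M$. Each has the law of $Z_j$, and their mean is $Z_{j+1}(\tau)$. Their Jensen gap for the convex function $e^{-z}$ therefore has expectation
$$\mathbb Ee^{-Z_j}-\mathbb Ee^{-Z_{j+1}}.$$
These expectations sum over $j$ to at most $1$.

By strict convexity and compactness, there is $c_0=c_0(M,\varepsilon)>0$ with the following property. If $M$ nonnegative numbers have mean at most $1/\varepsilon$, and one of them differs from the mean by at least $\varepsilon$, then their Jensen gap is at least $c_0$. Take $J\ge1/(c_0\varepsilon)$. By Markov's inequality, with probability at least $1-(1+\beta')\varepsilon$ over $j$ and $\tau$, all $M$ numbers are within $\varepsilon$ of $Z_{j+1}(\tau)$.

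The argument of $\hat g$ in (12) equals
$$\frac1\Delta\sum_{i<\Delta t_r}Z_j(\tau+in_j).$$
On the event just described, it is within $t_0\varepsilon$ of $t_rZ_{j+1}(\tau)$. Applying (9) to each $Z_{j+1}$ and averaging over $j$ and $Q$, we obtain
$$E\ge\big(\alpha V+\eta-O(\varepsilon)\big)W.$$
For small $\varepsilon$, this exceeds $\alpha$ times the bound (11). The energy returned by an $(\alpha,\beta,\gamma)$-approximation thus distinguishes the two cases of Lemma 2. ∎

*Proof of Theorem 1(ii).* Choose $\beta'$ with $\beta<\beta'<\beta^*(\alpha,\gamma)$. By Proposition 1, no admissible variable has mean at most $\beta'$. Apply Proposition 2, whose instances have one task per processor and any prescribed rational $f_{\max}\ge1$. ∎

## 6 Understanding the results

The table gives the deadline factor needed for each energy ratio on fine-grained instances, rounded to three decimals. The first row is the factor $m/u$ that condition (B) requires when the whole relaxed schedule is slowed down uniformly. The other two rows come from (2).

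| Energy ratio $\alpha$ | 1 | 1.1 | 1.2 | $\alpha_1\approx1.263$ | 1.3 | 1.4 | $\alpha_0\approx1.462$ |
|---|---|---|---|---|---|---|---|
| Uniform slow-down | 2.828 | 1.854 | 1.440 | 1.282 | 1.211 | 1.066 | 1 |
| $\beta^*(\alpha,1)$ | 1.446 | 1.250 | 1.142 | 1.094 | 1.072 | 1.023 | 1 |
| $\beta^*(\alpha,\infty)$ | 1.446 | 1.207 | 1.065 | 1 | <1 | <1 | <1 |

**Near-optimal energy.** For $\alpha=1$ we have $u=1$ and $v=m$, whatever the value of $\gamma$. Hence
$$\beta^*(1,\gamma)=1+\frac{9\sqrt2\ln2-4\sqrt2+2}{3b-2}\approx1.446.$$
The optimal clock leaves about 44% of the time axis untouched and stretches about 9% of it by $2\sqrt2$. It uses intermediate factors on the rest. By continuity in $\alpha$, every smaller deadline factor leaves a constant energy loss, unless P = NP.

**Original deadline and speed limit.** For $\beta=\gamma=1$, the threshold is $\alpha_0$. Here $Z^*\equiv1$, so the algorithm simply uses the windows of the relaxation and needs no fineness assumption. The upper bound is routine in this case. Theorem 1(ii) shows that it cannot be improved.

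**Original deadline with overclocking.** The equation $\beta^*(\alpha,\infty)=1$ has the unique root $\alpha_1\approx1.263$, for which $\bar v/m<1.274$. Every ratio above $\alpha_1$ is therefore achievable on sufficiently fine instances, with the original deadline and $\gamma=1.274$. No ratio below $\alpha_1$ is achievable at any speed, unless P = NP.

Overclocking helps because compressing one part of the schedule frees enough time to carry another part across the plateau. The gain stops when the energy paid by the compressed tasks makes condition (A) tight. A large $f_{\max}$ is no substitute for overclocking, since the threshold is $\alpha_0$ for every fixed $f_{\max}$. What helps is speed that the optimal schedule was not allowed to use.

## 7 Conclusion

We have determined how energy, makespan and peak speed can be traded in polynomial time, for fine-grained instances of Tri-Crit-Cont with $s_i\le f_{\rm rel}/7$. Unless P = NP, the best worst-case guarantee is obtained by solving the convex relaxation and changing the clock. The best clock is explicit and does not depend on the graph.

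Two questions remain. When some tasks are comparable in length with the deadline, our lower bound still holds, but our algorithm pays an additive term in the makespan. We do not know the purely multiplicative frontier in that case. It would also be interesting to find the frontier for the Vdd-Hopping model of [4], where the energy profile depends on the available speeds.
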